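# Sharp Step-Size Thresholds for Distributed Policy Evaluation Under Multiple Behavior Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the constant step-size of the diffusion gradient temporal-difference algorithm can be. Its original analysis proves mean stability for step-sizes below the square of the spectral gap of the network, and treats mean-square stability by discarding a second-order term. We prove that a step-size independent of the data guarantees mean stability if and only if the combination matrix is firmly nonexpansive. One such step-size serves every strongly connected directed network with self-weights of at least one half. We then analyze the mean-square recursion without approximation. Let $g$ be the spectral gap and $\sigma$ the smallest singular value of the normalized temporal-difference matrix of the network. The worst-case mean-square threshold has order $\min\{\sigma^2,\sigma\sqrt g\}$ for general weights, and order $\min\{\sigma,(\sigma^2g)^{1/3}\}$ for suitably lazy weights. Explicit Markov decision processes show that both orders are optimal, jointly in $\sigma$ and $g$.

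## I. Introduction

Suppose that $N$ networked agents explore separate copies of one Markov decision process (MDP). Each has its own behavior policy, and all want the value function of the same target policy. The diffusion gradient temporal-difference (GTD) algorithm of Valcarcel Macua, Chen, Zazo and Sayed [1] alternates a local GTD2 update [2] with averaging among neighbors. It can succeed even when no agent could solve the problem alone. Its step-size is constant, so a designer must know which values are safe.

The main result of [1] (Theorems 1 and 2 there) is stability for small step-sizes. The admissible step-size is at most the square of the spectral gap of the combination matrix. The mean-square statement is obtained by dropping the term that carries the fluctuations of the data matrices, and its range is not quantified.

For the same algorithm and sampling model, we find the worst-case thresholds up to constant factors:

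| Combination weights | Mean stability | Mean-square stability |
|---|---|---|
| General, with gap $g$ | $\min\{\sigma^2,\ \sigma\sqrt g\}$ | $\min\{\sigma^2,\ \sigma\sqrt g\}$ |
| $g$-damped | $1$ | $\min\{\sigma,\ (\sigma^2g)^{1/3}\}$ |

Here $\sigma$ measures the conditioning of the aggregate problem. The individual problems may all be singular. The $g$-damped matrices, defined in Section III, include the symmetric positive semidefinite ones with gap $g$. Any network can be made damped by increasing its self-weights.

As an illustration, fix $\sigma$ and take a ring with weights $(\frac14,\frac12,\frac14)$. The bound of [1] is at most of order $N^{-4}$. We obtain mean stability with a step-size independent of $N$, and mean-square stability with a step-size of order $N^{-2/3}$.

The table has two further consequences. The sign of the eigenvalues of the combination matrix changes the order of the threshold. Also, for damped weights, the term discarded in [1] is the one that determines mean-square stability.

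### A. Related works

Stanković, Beko and Stanković [3] prove weak convergence of distributed off-policy GTD algorithms with eligibility traces. Finite-time guarantees are available for distributed two-time-scale recursions [4], for a linearly convergent method on fixed data sets [5], for mini-batch gradient TD [6], and for TD with tracking over directed graphs [7]. Several of these works allow Markovian samples. We keep the independent sampling of [1] and make no claim about the Markovian case.

Explicit step-size conditions are commonly linear in the gap. Examples are the analysis of decentralized TD(0) in [8, Theorem 1] and the linear rate for strongly monotone extragradient in [9, Theorem 4.1]. Network-independent step-sizes are known for other algorithms with exact oracles, both in convex minimization [10] and in monotone inclusions [11]. Universal step-sizes for a single agent, including one for a variant of GTD, are studied in [12]. Lazy weights are a familiar device [10], and a negative mode is used in [13] to obtain a lower bound for gradient tracking. To our knowledge, the characterization in Theorem 1 and the matching thresholds in Theorems 2 and 3 are new.

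Our proofs borrow two ideas. Cross terms in Lyapunov functions are standard in hypocoercivity [14] and in primal-dual dynamics [15]. Studying multiplicative noise through a loop-gain operator is standard in stochastic control [16]. What we add is an energy inequality that survives the combination step for heterogeneous agents, and a loop-gain bound that does not depend on the number of agents or features.

### B. Notation

Random quantities are set in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. We set $\|y\|_A^2=y^\top Ay$. The operator $\mathrm{col}\{\cdot\}$ stacks vectors, and $e_j$ is a standard basis vector.

## II. Bellman Equation and Value Functions

Consider a finite MDP with discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P^\pi$ and expected reward vector $r^\pi$, and its value vector solves $(I-\gamma P^\pi)v^\pi=r^\pi$. State $s$ has a feature vector $x_s\in\mathbb R^M$. The matrix $X$ has rows $x_s^\top$, and $v^\pi$ is approximated by $Xw$.

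Agent $k$ follows the behavior policy $\phi_k$, with state distribution $d_k$ and $D_k=\mathrm{diag}\{d_k\}$. Given positive weights $p_k$ that sum to one, let $\bar D=\sum_kp_kD_k$. The network seeks the solution of the projected Bellman equation,
$$
w^o=\big(X^\top\bar D(I-\gamma P^\pi)X\big)^{-1}X^\top\bar Dr^\pi. \tag{1}
$$

## III. Multi-Agent Learning

At each iteration, agent $k$ observes a transition $(s,a,s')$ with reward $r$. It forms $x=x_s$, $\delta=x_s-\gamma x_{s'}$ and $\xi=\pi(a|s)/\phi_k(a|s)$. With step-size $\mu>0$ and a fixed ratio $\eta>0$, the algorithm of [1] is
$$
\begin{aligned}
\widehat\theta_k&=\theta_k-\mu\eta\,\xi\,x\,(x^\top\theta_k+\delta^\top w_k-r),&\qquad \theta_k&\leftarrow\textstyle\sum_lc_{lk}\widehat\theta_l,\\
\widehat w_k&=w_k+\mu\,\xi\,\delta\,x^\top\theta_k,& w_k&\leftarrow\textstyle\sum_lc_{lk}\widehat w_l.
\end{aligned} \tag{2}
$$
The matrix $C=[c_{lk}]$ is left-stochastic and primitive, and $N\ge2$. The weights in (1) are the entries of its Perron vector, $Cp=p$. Define
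$$
q_k=\sqrt{p_k},\qquad W_{kl}=q_kc_{lk}/q_l. \tag{3}
$$
Then $Wq=W^\top q=q$, and Jensen's inequality gives $\|W\|\le1$.

Let $W_\perp$ be the restriction of $W$ to $q^\perp$, and let $\lambda=\|W_\perp\|$. We call $1-\lambda$ the *gap*. When $C$ is reversible, meaning that $W$ is symmetric, this is the usual absolute spectral gap. In general it is a singular-value gap, which can be smaller than the eigenvalue gap.

The matrix $W$ acts blockwise on network vectors $y=\mathrm{col}\{y_k\}$. We write
$$
\bar y=\textstyle\sum_kq_ky_k,\qquad y^\perp=y-q\otimes\bar y,\qquad\text{so that}\quad\|y\|^2=\|\bar y\|^2+\|y^\perp\|^2.
$$

**Definition.** For $0\le g\le1$, the matrix $C$ is *$g$-damped* if
$$
\|2(1+g)W_\perp-I\|\le1. \tag{4}
$$
Expanding the square shows that (4) is equivalent to
$$
(Wy)^\top(y-Wy)\ge g\|(Wy)^\perp\|^2\qquad\text{for all }y. \tag{5}
$$
In particular, $0$-damped means that $W$ is firmly nonexpansive.

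**Lemma 1 (Damped weights).**

(a) *A reversible $C$ is $0$-damped if and only if it has no negative eigenvalue. In that case it is $(1-\lambda)$-damped.*

(b) *If $c_{kk}\ge c\ge\frac12$ for all $k$, then $\lambda<1$ and $C$ is $(2c-1)(1-\lambda)$-damped.*

*Proof.* For (a), diagonalize $W$ in (5). For (b), write $W=cI+(1-c)U$. The matrix $U$ arises as in (3) from a left-stochastic matrix that fixes $p$, so $\|U\|\le1$. Hence
$$
\mathcal D:=\|y\|^2-\|Wy\|^2\ge c(1-c)\|y-Uy\|^2=\frac c{1-c}\|y-Wy\|^2.
$$
Thus $\mathcal D=0$ forces $Wy=y$, which proves $\lambda<1$. For $y\perp q$ we have $\mathcal D\ge(1-\lambda^2)\|y\|^2\ge2(1-\lambda)\|Wy\|^2$. Finally,
$$
2(Wy)^\top(y-Wy)=\mathcal D-\|y-Wy\|^2\ge(2c-1)\mathcal D.\qquad\blacksquare
$$

Replacing $C$ by $(2I+C)/3$ changes neither the links nor $w^o$. By Lemma 1, the new matrix is $g$-damped for some $g>0$ that is at least one ninth of the original gap.

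## IV. Performance Analysis

### A. Data model

**Assumption 1.** The transitions are independent over time and across agents. Those of agent $k$ are drawn with $s\sim d_k$, $a\sim\phi_k(\cdot|s)$, and $s'$ from the kernel of the MDP.

**Assumption 2.** The matrix inverted in (1) is nonsingular.

**Assumption 3.** The features satisfy $\|x_s\|\le1$. Moreover, $\pi(a|s)\le\xi_{\max}\phi_k(a|s)$ whenever $d_k(s)>0$.

Assumption 2 is needed for (1) to make sense. In [1] it is inferred from the full rank of $X$ and $\bar D$. Lemma 2 below shows that full rank is not sufficient, so we assume nonsingularity directly.

### B. Error recursion

Normalize the step-size and the samples by
$$
L=\xi_{\max}\max\{\eta,4\},\qquad h=L\mu,\qquad \boldsymbol f=\sqrt{\eta\boldsymbol\xi/L}\;\boldsymbol x,\qquad \boldsymbol b=\sqrt{\boldsymbol\xi/L}\;\boldsymbol\delta.
$$
Then $\|\boldsymbol f\|\le1$ and $\|\boldsymbol b\|\le1$. For the samples of agent $k$, define
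$$
A_k=\mathbb E\boldsymbol f\boldsymbol f^\top=\frac\eta LX^\top D_kX,\qquad B_k=\mathbb E\boldsymbol f\boldsymbol b^\top=\frac{\sqrt\eta}LX^\top D_k(I-\gamma P^\pi)X.
$$
Let $A=\mathrm{diag}\{A_k\}$ and $B=\mathrm{diag}\{B_k\}$. By the Cauchy–Schwarz inequality,
$$
0\preceq A\preceq I,\qquad BB^\top\preceq A. \tag{6}
$$
The *conditioning* $\sigma\in(0,1]$ is the smallest singular value of $\bar B=\sum_kp_kB_k$.

Introduce the errors $u_k=q_k\theta_k/\sqrt\eta$ and $z_k=q_k(w_k-w^o)$, and let $\alpha=\mathrm{col}\{u,z\}$. The operations $W$, $\bar{(\cdot)}$ and $(\cdot)^\perp$ apply to the two halves of $\alpha$ separately. Recursion (2) becomes
$$
\boldsymbol\alpha_{i+1}=\boldsymbol\Phi_{i+1}\boldsymbol\alpha_i-hW\boldsymbol n_{i+1},\qquad\boldsymbol\Phi_i=W(I-h\boldsymbol G_i). \tag{7}
$$
The matrix $\boldsymbol G_i$ does not couple different agents. On the coordinates $(u_k,z_k)$, the quantities $\boldsymbol G_i$ and $\boldsymbol n_i$ are
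$$
\boldsymbol G_{k,i}=\begin{bmatrix}\boldsymbol f\boldsymbol f^\top&\boldsymbol f\boldsymbol b^\top\\-\boldsymbol b\boldsymbol f^\top&0\end{bmatrix},\qquad
\boldsymbol n_{k,i}=\frac{q_k\sqrt\eta}L\begin{bmatrix}\boldsymbol\xi\boldsymbol x(\boldsymbol\delta^\top w^o-\boldsymbol r)\\0\end{bmatrix}.
$$
The corresponding means are
$$
G=\begin{bmatrix}A&B\\-B^\top&0\end{bmatrix},\qquad\Phi=W(I-hG),\qquad n=\mathbb E\boldsymbol n_i.
$$
We have $\|\boldsymbol G_i\|\le2$ and $\alpha^\top G\alpha=\|u\|_A^2$. Equation (1) gives $\bar n=0$.

As in [1], *mean stability* means $\rho(\Phi)<1$. *Mean-square stability* means $\rho(\mathcal F)<1$, where
$$
\mathcal F(\Sigma)=\mathbb E\,\boldsymbol\Phi_i\Sigma\boldsymbol\Phi_i^\top=\Phi\Sigma\Phi^\top+h^2W\,\mathbb E\big[\widetilde{\boldsymbol G}_i\Sigma\widetilde{\boldsymbol G}_i^\top\big]W^\top,\qquad\widetilde{\boldsymbol G}_i=\boldsymbol G_i-G. \tag{8}
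$$
Let $\boldsymbol\Gamma_i=\boldsymbol\Phi_i\cdots\boldsymbol\Phi_1$. Mean-square stability is equivalent to $\mathbb E\|\boldsymbol\Gamma_i\alpha\|^2\to0$ for every $\alpha$, and it implies mean stability. It makes the first and second moments of (7) converge, which is what the steady-state performance formulas of [1] require.

### C. Convergence in the mean

**Theorem 1 (Universal mean stability).** *Fix $\gamma$, $\eta$ and a primitive left-stochastic matrix $C$. The following statements are equivalent.*

(i) *$C$ is $0$-damped.*

(ii) *$\rho(\Phi)<1$ for all data satisfying Assumptions 1–3 and all $0<h\le1/10$.*

(iii) *There is $h_0>0$ such that $\rho(\Phi)<1$ for all data satisfying Assumptions 1–3 and all $0<h<h_0$.*

*Proof.* See Appendix A. ∎

The proof of (ii) uses only (6) and $\sigma>0$. Since $\mathbb E[\boldsymbol\xi\,|\,\boldsymbol s]=1$, these remain true when $L$ is replaced by $\max\{\eta,4\}$. Hence
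$$
\mu\le\frac1{10\max\{\eta,4\}}
$$
ensures mean stability on every strongly connected network whose self-weights are at least $\frac12$, whatever the behavior policies. The value $\frac12$ cannot be lowered, because a symmetric two-agent matrix with smaller self-weights has a negative eigenvalue. The uniform averaging rule used in the simulations of [1] violates (i) on every ring with $N\ge4$.

### D. Mean-square stability

For $0<g\le1$, define
$$
\kappa=\sigma^2\min\{g,h\}.
$$

**Theorem 2 (Mean-square stability).** *Let Assumptions 1–3 hold.*

(a) *Suppose that $\lambda\le1-g$ and $h^2\le\kappa/500$, that is,*
$$
h\le\min\big\{\sigma^2/500,\ \sigma\sqrt{g/500}\big\}.
$$
*Then $\mathbb E\|\boldsymbol\Gamma_i\alpha\|^2\le3(1-\kappa/80)^i\|\alpha\|^2$ for all $\alpha$ and $i$.*

(b) *Suppose that $C$ is $g$-damped and $h^3\le10^{-6}\kappa$, that is,*
$$
h\le\min\big\{\sigma/1000,\ (\sigma^2g)^{1/3}/100\big\}.
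$$
*Then $\mathbb E\|\boldsymbol\Gamma_i\alpha\|^2\le(3+\sqrt N/h)(1-\kappa/80)^i\|\alpha\|^2$ for all $\alpha$ and $i$.*

*In both cases $\rho(\mathcal F)\le1-\kappa/80$.*

*Proof.* See Appendix B. ∎

The numerical constants have not been optimized. The cube has an informal explanation. An error in $z$ injects noise of variance $h^2\|z\|^2$ into $u$. Damping at rate $h$ holds the variance of $u$ near $h\|z\|^2$. This in turn injects variance $h^3\|z\|^2$ into $z$, which competes with the decay rate $\kappa$ of the mean recursion.

### E. Bias analysis

The $O(\mu)$ bias estimate of [1, Theorem 3] extends to the whole range of Theorem 1.

**Proposition 1 (Bias).** *Let Assumptions 1–3 hold, let $C$ be $g$-damped with $g>0$, and let $h\le1/10$. Then*
$$
\Big\|\lim_{i\to\infty}\mathbb E\boldsymbol\alpha_i\Big\|\le\frac{5h\|n\|}{\sigma^2g}.
$$

*Proof.* The limit $\alpha$ exists by Theorem 1 and satisfies $\alpha=W(\alpha-hG\alpha-hn)$. From (5) and $\bar n=0$,
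$$
g\|\alpha^\perp\|^2\le-h\|u\|_A^2-h\alpha^\top n\le h\|\alpha^\perp\|\|n\|.
$$
Averaging the fixed-point equation gives $\overline{G\alpha}=0$. Its two halves yield $\sigma\|\bar u\|\le\|u^\perp\|$ and $\sigma\|\bar z\|\le\|u\|+\|z^\perp\|\le3\|\alpha^\perp\|/\sigma$. Hence $\|\alpha\|\le5\|\alpha^\perp\|/\sigma^2$. ∎

We have $n=0$ when the agents sample from the same distribution, and also when $v^\pi$ lies in the range of $X$. In other cases, a small bias may require a smaller step-size than stability does.

## V. Worst-Case Examples

We first show that all small matrices $B_k$ can be produced on one fixed MDP by changing only the behavior policies.

**Lemma 2 (Realization).** *Fix $\gamma$ and $\eta$. There are an MDP with $13$ states, features in $\mathbb R^2$, a target policy, and positive constants $\xi_{\max},a_0,\beta,c_0$ with the following property. Any $2\times2$ matrices with $\|B_k\|\le3\beta$ arise from behavior policies that satisfy Assumption 3, have positive stationary distributions $d_k$, and give $A_k=a_0I$. Moreover, for all $u,z,u',z'\in\mathbb R^2$,*
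$$
\mathrm{Var}\big(\mathrm{col}\{u',z'\}^\top\boldsymbol G_{k,i}\,\mathrm{col}\{u,z\}\big)\ge c_0\Big(\sum_j(u_j'u_j)^2+\sum_{j,l}(u_j'z_l-u_jz_l')^2\Big). \tag{9}
$$

*Proof.* The states are:

- one null state, with feature $0$;
- four anchors, with features $\pm e_1,\pm e_2$;
- eight inner states $(j,l,\pm)$, where $j,l\in\{1,2\}$, with features $\gamma e_j/4$.

An action names the next state. Choose $\pi$ with full support, so that the mean next feature is $(e_j\mp e_l)/4$ from $(j,l,\pm)$ and is $0$ from the other states. This is possible because these points are interior to the convex hull of the features. Under $\pi$, the mean of $\boldsymbol\delta$ at $(j,l,\pm)$ is $\pm\gamma e_l/4$.

Let $\epsilon_0=\gamma^2/1000$. For a matrix $T$ with $|T_{jl}|\le1/10$, let $d_k$ put mass $(1-5\epsilon_0)/8\pm T_{jl}$ on $(j,l,\pm)$ and mass $\epsilon_0$ on each other state. Set $\phi_k(\cdot|s)=d_k$. Then $d_k$ is stationary and all its entries are at least $\epsilon_0$, so we may take $\xi_{\max}=1/\epsilon_0$. Direct summation gives
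$$
X^\top D_kX=\Big(2\epsilon_0+\frac{\gamma^2(1-5\epsilon_0)}{32}\Big)I,\qquad X^\top D_k(I-\gamma P^\pi)X=2\epsilon_0I+\frac{\gamma^2}8T.
$$
The second expression can equal any matrix whose entries are at most $\gamma^2/100$ in modulus. This provides $a_0$ and $\beta$.

The random variable in (9) vanishes at the null state, so its variance is at least $\epsilon_0$ times its second moment. Every transition has probability at least $\epsilon_0^2$, and $\xi\ge\min\pi>0$. The variance therefore dominates a constant times the sum, over all transitions, of the squared bilinear forms of
$$
H(s,s')=\begin{bmatrix}\eta xx^\top&\sqrt\eta\,x\delta^\top\\-\sqrt\eta\,\delta x^\top&0\end{bmatrix}.
$$
These matrices do not depend on $T$. Subtracting the transitions from anchor $e_j$ to the anchors $\pm e_l$ shows that their span contains
$$
\begin{bmatrix}0&e_je_l^\top\\-e_le_j^\top&0\end{bmatrix}\quad\text{for all }j,l,\qquad\text{and hence also}\qquad\begin{bmatrix}e_je_j^\top&0\\0&0\end{bmatrix}.
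$$
The Cauchy–Schwarz inequality now gives (9). ∎

**Theorem 3 (Sharpness).** *Fix $\gamma$, $\eta$ and $\nu\in(0,\frac12]$. There are positive constants $\sigma_0,K,c$, depending only on these, with the following property. For every $0<\sigma\le\sigma_0$ and $0<g\le\frac12$, the MDP of Lemma 2 admits two instances with conditioning $\sigma$ and with symmetric combination matrices of gap $g$, such that, for $0<h\le1/10$:*

(a) *The first has four agents, the smallest eigenvalue of $C$ is $-\nu$, and $\rho(\Phi)>1$ whenever $h^2\ge K\kappa$.*

(b) *The second has two agents, $C$ is $g$-damped, and $\rho(\Phi)\ge1-K\kappa$. Moreover, $\rho(\mathcal F)\ge1+ch^3$ whenever $h^3\ge K\kappa$.*

*Proof.* See Appendix C. ∎

Define the *threshold* of a class of instances as the supremum of those $h_0$ for which every instance is stable at all $h<h_0$. The unstable ranges in Theorem 3 begin at order $\min\{\sigma^2,\sigma\sqrt g\}$ and $\min\{\sigma,(\sigma^2g)^{1/3}\}$, respectively. Both begin below $1/10$ when $\sigma_0$ is small.

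In the second instance, the $8\times8$ matrix $\Phi$ has trace $(2-g)(4-2ha_0)$, so it is unstable for $h\ge5/a_0$. Together with Theorems 1 and 2, this proves all four entries of the table in Section I for $\sigma\le\sigma_0$ and $g\le\frac12$. Taking $\nu=\frac12$, the implied constants depend only on $\gamma$ and $\eta$. Part (b) also shows that the decay rate $\kappa$ in Theorem 2 has the optimal order.

## VI. Conclusion

Under independent sampling, the worst-case stability range of diffusion GTD is governed by the conditioning of the aggregate problem, the gap of the network, and whether the weights are damped. Firm nonexpansiveness is exactly the condition for mean stability with a universal step-size. Damping also raises the mean-square threshold from the square root of the gap to its cube root, and it needs no additional communication. Neither exponent can be improved.

## Appendix A: Proof of Theorem 1

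**Lemma 3 (Energy inequality).** *Let (6) hold, let $C$ be $g$-damped with $g\ge0$, and let $h\le1/10$. Define $V_0(\alpha)=\|\alpha\|^2+2h\,u^\top Bz$. Then $0.9\|\alpha\|^2\le V_0(\alpha)\le1.1\|\alpha\|^2$, and $\alpha'=\Phi\alpha$ satisfies*
$$
V_0(\alpha')\le V_0(\alpha)-h\|u\|_A^2-\tfrac25\|\alpha'-\alpha\|^2-2g\|\alpha'^\perp\|^2. \tag{10}
$$

*Proof.* The bounds on $V_0$ follow from $\|B\|\le1$. Put
$$
\widehat\alpha=\alpha-hG\alpha,\qquad\Delta=\alpha'-\alpha=\mathrm{col}\{\Delta_u,\Delta_z\},\qquad\ell=\alpha'^\top(\widehat\alpha-\alpha').
$$
Since $\Delta=-hG\alpha-(\widehat\alpha-\alpha')$, we have
$$
\|\alpha'\|^2-\|\alpha\|^2=2\alpha'^\top\Delta-\|\Delta\|^2=-2h\alpha'^\top G\alpha-2\ell-\|\Delta\|^2,
$$
where
$$
\alpha'^\top G\alpha=\|u\|_A^2+\Delta_u^\top Au+\Delta_u^\top Bz-u^\top B\Delta_z.
$$
The increment of $u^\top Bz$ is $\Delta_u^\top Bz+u^\top B\Delta_z+\Delta_u^\top B\Delta_z$. The terms $\Delta_u^\top Bz$ cancel in the increment of $V_0$, leaving
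$$
V_0(\alpha')-V_0(\alpha)=-2h\|u\|_A^2-2h\Delta_u^\top Au+4hu^\top B\Delta_z+2h\Delta_u^\top B\Delta_z-\|\Delta\|^2-2\ell.
$$
By (6), both $\|Au\|$ and $\|B^\top u\|$ are at most $\|u\|_A$. The second and third terms therefore sum to at most
$$
2\sqrt5\,h\|u\|_A\|\Delta\|\le10h^2\|u\|_A^2+\tfrac12\|\Delta\|^2.
$$
The fourth term is at most $h\|\Delta\|^2$, and (5) gives $\ell\ge g\|\alpha'^\perp\|^2$. With $h\le1/10$, this proves (10). ∎

**(i) implies (ii).** Summing (10) along a trajectory shows that $\Phi^t(\Phi-I)\alpha\to0$ for every $\alpha$. Hence every eigenvalue of $\Phi$ other than $1$ has modulus less than one.

Suppose that $\Phi\alpha=\alpha$. Then (10) gives $\|u\|_A=0$, so $Au=B^\top u=0$. It follows that $z=Wz$, and primitivity gives $z=q\otimes\bar z$. Averaging the equation $u=W(u-hBz)$ gives $\bar B\bar z=0$, so $z=0$. Now $u=Wu$, so $u=q\otimes\bar u$. Averaging $B^\top u=0$ gives $\bar B^\top\bar u=0$, so $u=0$. Thus $1$ is not an eigenvalue.

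**(ii) implies (iii).** This is immediate.

**(iii) implies (i).** Suppose that (i) fails. There is then $y\perp q$ such that $\chi=(I-W)y$ satisfies $\chi^\top Wy=-t_0<0$. Scale $y$ so that the numbers $\beta_k=\chi_k/q_k$ have modulus at most $\beta$. Use Lemma 2 to realize $A_k=a_0I$ and $B_k=\beta_kI$.

The mean recursion splits into two copies of a system with one feature. In that system $B=\mathrm{diag}\{\beta_k\}$ and $Bq=\chi\perp q$. Eliminating $u$ shows that $\zeta>1$ is an eigenvalue if the matrix
$$
Y=\zeta I-W+h^2WB\big(\zeta I-(1-ha_0)W\big)^{-1}WB
$$
is singular. Put $\zeta=1+h^2t$ with $t_0/2\le t\le2t_0$. Let $H=(I-W_\perp)^{-1}W_\perp$, extended by $Hq=0$. As $h\to0$, uniformly in $t$,
$$
Y=I-W+h^2tI+\frac h{a_0+ht}W\chi\chi^\top+h^2WBHB+O(h^3).
$$
Note that $\chi^\top H\chi=\chi^\top Wy=-t_0$. Relative to $\mathbb Rq\oplus q^\perp$, we obtain
$$
Y=\begin{bmatrix}h^2(t-t_0)+O(h^3)&O(h^2)\\O(h^2)&I-W_\perp+O(h)\end{bmatrix}.
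$$
Therefore $\det Y=h^2(t-t_0)\det(I-W_\perp)+O(h^3)$. For every sufficiently small $h$, this changes sign on the interval of $t$, so $\rho(\Phi)>1$.

These data have $\bar B=0$. For each such $h$, add the same sufficiently small positive number to all $\beta_k$. Assumption 2 then holds, and $\rho(\Phi)>1$ persists by continuity. Hence (iii) fails. ∎

## Appendix B: Proof of Theorem 2

Since $\kappa\le h$, the hypotheses of either part imply $h\le1/10$. Put $\tau=1-\kappa/80$.

**Lemma 4 (Decay of the mean recursion).** *Let (6) hold, and let $h\le1/10$ and $0<g\le1$. Suppose either that $C$ is $g$-damped, in which case set $\varepsilon=0$, or that $\lambda\le1-g$, in which case set $\varepsilon=4h^2$. There is a quadratic form $V$ with $0.8\|\alpha\|^2\le V(\alpha)\le2.2\|\alpha\|^2$ such that*
$$
V(\Phi\alpha)\le V(\alpha)-\frac h3\|u\|_A^2-\Big(\frac\kappa{16}-\varepsilon\Big)\|\alpha\|^2. \tag{11}
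$$

*Proof.* Let $V_1(\alpha)=V_0(\alpha)+g\|\alpha^\perp\|^2$ in the first case, and $V_1(\alpha)=\|\alpha\|^2+g\|\alpha^\perp\|^2$ in the second. Then
$$
V_1(\Phi\alpha)\le V_1(\alpha)-h\|u\|_A^2-g\|\alpha^\perp\|^2+\varepsilon\|\alpha\|^2. \tag{12}
$$
In the first case this follows from (10). In the second, $(1+g)\lambda^2\le1$ gives
$$
V_1(\Phi\alpha)\le\|\alpha-hG\alpha\|^2\le(1+4h^2)\|\alpha\|^2-2h\|u\|_A^2.
$$

It remains to control the averages. Put $m=\|\bar B\bar z\|$ and $e=\|u\|_A+\|\alpha^\perp\|$. With $\Delta$ as in Lemma 3, we have $\bar\Delta=-h\overline{G\alpha}$, and (6) yields
$$
\|\bar\Delta_u+h\bar B\bar z\|\le he,\qquad\|\bar\Delta_z\|\le he,\qquad\|\bar B^\top\bar u\|\le\|B^\top u\|+\|u^\perp\|\le e.
$$
For $\Psi(\alpha)=\bar u^\top\bar B\bar z$, it follows that
$$
\begin{aligned}
\Psi(\Phi\alpha)-\Psi(\alpha)&\le h\big(-m^2+me+e^2+h(m+e)e\big)\\
&\le h\big(-\tfrac12m^2+2e^2\big)\le h\big(-\tfrac12m^2+4\|u\|_A^2+4\|\alpha^\perp\|^2\big).
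\end{aligned}
$$
Define $V=V_1+\frac{\min\{g,h\}}{8h}\Psi$. The stated bounds on $V$ hold because $|\Psi(\alpha)|\le\|\alpha\|^2/2$. By (12),
$$
V(\Phi\alpha)-V(\alpha)\le-\frac h2\|u\|_A^2-\frac g2\|\alpha^\perp\|^2-\frac{\min\{g,h\}}{16}m^2+\varepsilon\|\alpha\|^2.
$$
Finally,
$$
\sigma^2\|\alpha\|^2\le m^2+e^2+\|\alpha^\perp\|^2\le m^2+2\|u\|_A^2+3\|\alpha^\perp\|^2.
$$
Multiplying this by $\min\{g,h\}/16$ and combining with the previous inequality gives (11). ∎

### A. General weights

The perturbation $\widetilde{\boldsymbol G}_i\alpha$ has mean zero and second moment at most $4\|\alpha\|^2$. Lemma 4 and $h^2\le\kappa/500$ give
$$
\begin{aligned}
\mathbb EV(\boldsymbol\Phi_i\alpha)&=V(\Phi\alpha)+h^2\,\mathbb EV(W\widetilde{\boldsymbol G}_i\alpha)\\
&\le V(\alpha)-\Big(\frac\kappa{16}-12.8h^2\Big)\|\alpha\|^2\le V(\alpha)-\frac\kappa{32}\|\alpha\|^2\le\tau V(\alpha).
\end{aligned}
$$
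Iterating proves part (a).

### B. Damped weights

*Step 1: Gains of the mean recursion.* Let $\mathcal A=\mathrm{diag}\{A,0\}$, $\Lambda_1=7/h$ and $\Lambda_2=71/\kappa$, so that $\Lambda_1\le\Lambda_2$. By (11),
$$
V(\Phi\alpha)\le\tau V(\alpha)-\frac h3\|\alpha\|_{\mathcal A}^2-\frac\kappa{32}\|\alpha\|^2.
$$
Hence $\|\Phi^t\|^2\le2.75\,\tau^t$, and telescoping gives
$$
\sum_{t\ge0}\tau^{-t-1}\|\Phi^t\alpha\|_{\mathcal A}^2\le\Lambda_1\|\alpha\|^2,\qquad\sum_{t\ge0}\tau^{-t-1}\|\Phi^t\alpha\|^2\le\Lambda_2\|\alpha\|^2. \tag{13}
$$
The proof of (13) uses only $Wq=W^\top q=q$, conditions (4) and (6), and the value of $\sigma$. All are preserved when $(W,B)$ is replaced by $(W^\top,-B)$. Since $(\Phi^tW)^\top=[W^\top(I-hG^\top)]^tW^\top$, we also have
$$
\sum_{t\ge0}\tau^{-t-1}\|(\Phi^tW)^\top\alpha\|_{\mathcal A}^2\le\Lambda_1\|\alpha\|^2,\qquad\sum_{t\ge0}\tau^{-t-1}\|(\Phi^tW)^\top\alpha\|^2\le\Lambda_2\|\alpha\|^2. \tag{14}
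$$

*Step 2: Two noise channels.* Let $\Omega$ be the disjoint union of the finite sample spaces of the agents. Give it the sum of their probability laws, so that its total mass is $N$. For a sample $\omega$ of agent $k$, define network vectors supported on that agent by
$$
\iota_1=\mathrm{col}\{f,0\},\qquad o_1=\mathrm{col}\{0,b\},\qquad\iota_2=\mathrm{col}\{f,-b\},\qquad o_2=\mathrm{col}\{f,0\}.
$$
The sample matrix of that agent is $\iota_1o_1^\top+\iota_2o_2^\top$. We have $\|o_j\|\le1$, $\|\iota_j\|^2\le2$, and
$$
\int\iota_1\iota_1^\top=\int o_2o_2^\top=\mathcal A,\qquad\int o_1o_1^\top\preceq I,\qquad\int\iota_2\iota_2^\top\preceq2I. \tag{15}
$$

Fix a unit vector $\alpha$ and let $\boldsymbol y_i=\boldsymbol\Gamma_i\alpha$. Regarding each $\widetilde{\boldsymbol G}_{k,t}$ as a network matrix, we can write
$$
\boldsymbol y_i=\Phi^i\alpha-h\sum_{t<i}\sum_k\Phi^{i-1-t}W\widetilde{\boldsymbol G}_{k,t+1}\boldsymbol y_t. \tag{16}
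$$
By Assumption 1, the summands have mean zero and are uncorrelated, and $\boldsymbol y_t$ is independent of the samples at time $t+1$. Bounding conditional variances by second moments gives, for any deterministic $o$,
$$
\mathbb E(o^\top\boldsymbol y_i)^2\le(o^\top\Phi^i\alpha)^2+2h^2\sum_{t<i}\sum_{l=1}^2\int\big(o^\top\Phi^{i-1-t}W\iota_l(\omega')\big)^2\,\mathbb E\big(o_l(\omega')^\top\boldsymbol y_t\big)^2\,d\omega'.
$$
For a finite horizon $T$, define
$$
\begin{aligned}
Z_j(\omega)&=\sum_{i=0}^T\tau^{-i}\,\mathbb E\big(o_j(\omega)^\top\boldsymbol y_i\big)^2,\qquad Z_j^0(\omega)=\sum_{i\ge0}\tau^{-i}\big(o_j(\omega)^\top\Phi^i\alpha\big)^2,\\
\mathcal K_{jl}(\omega,\omega')&=2h^2\sum_{t\ge0}\tau^{-t-1}\big(o_j(\omega)^\top\Phi^tW\iota_l(\omega')\big)^2.
\end{aligned}
$$
Regarding the kernels as integral operators on $\Omega$, we obtain the pointwise inequality
$$
0\le Z_j\le Z_j^0+\mathcal K_{j1}Z_1+\mathcal K_{j2}Z_2. \tag{17}
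$$

*Step 3: The loop gain.* Combining (15) with (14) and with (13), respectively, gives
$$
\int\mathcal K_{jl}(\omega,\omega')\,d\omega'\le4h^2\Lambda_l,\qquad\int\mathcal K_{jl}(\omega,\omega')\,d\omega\le4h^2\Lambda_{3-j}.
$$
By Schur's test, the $L^2$ operator norm of a nonnegative kernel is at most the geometric mean of two such bounds. Thus $\|\mathcal K_{jl}\|\le4h^2\sqrt{\Lambda_l\Lambda_{3-j}}$.

By (13) and (15), we also have $Z_j^0\le\Lambda_2$ and $\int Z_j^0\le\Lambda_{3-j}$. Hence $\|Z_j^0\|_{L^2}\le\sqrt{\Lambda_2\Lambda_{3-j}}$. Put $\Xi=4h^2\sum_l\sqrt{\Lambda_l}\,\|Z_l\|_{L^2}$, which is finite. Then (17) gives
$$
\|Z_j\|_{L^2}\le\sqrt{\Lambda_{3-j}}\,\big(\sqrt{\Lambda_2}+\Xi\big),\qquad\text{and so}\qquad\Xi\le8h^2\sqrt{\Lambda_1\Lambda_2}\,\big(\sqrt{\Lambda_2}+\Xi\big).
$$
The step-size condition ensures that
$$
8h^2\sqrt{\Lambda_1\Lambda_2}=8\sqrt{497\,h^3/\kappa}\le\tfrac12.
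$$
Therefore $\Xi\le\sqrt{\Lambda_2}$ and $\|Z_j\|_{L^2}\le2\Lambda_2$, uniformly in $T$.

*Step 4: The full error.* Take $T\ge i$ and use (16) once more. Since $\Omega$ has mass $N$,
$$
\begin{aligned}
\tau^{-i}\,\mathbb E\|\boldsymbol y_i\|^2&\le3+3h^2\sum_{t<i}\tau^{-t}\,\mathbb E\|\boldsymbol G_{t+1}\boldsymbol y_t\|^2\\
&\le3+3h^2\int(2Z_1+4Z_2)\le3+36h^2\Lambda_2\sqrt N\le3+\frac{\sqrt N}h.
\end{aligned}
$$
This proves part (b). ∎

## Appendix C: Proof of Theorem 3

All instances are supplied by Lemma 2, so $A=a_0I$. Applying (6) to $B_k=\beta I$ shows that $\beta^2\le a_0\le1$. The constants $c_1,c_2,c_3$ below are positive and depend only on $\gamma$ and $\eta$.

For symmetric invertible $W$ and real $\zeta$, define the symmetric matrices
$$
E(\zeta)=\zeta W^{-1}-(1-ha_0)I,\qquad Q(\zeta)=\zeta W^{-1}-I+h^2B^\top E(\zeta)^{-1}B. \tag{18}
$$
Suppose that $E(\zeta)$ is invertible. Eliminating $u$ from $\Phi\alpha=\zeta\alpha$ shows that $\zeta$ is an eigenvalue of $\Phi$ exactly when $Q(\zeta)$ is singular.

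### A. A slow mode for two agents

Take
$$
C=W=\begin{bmatrix}1-g/2&g/2\\g/2&1-g/2\end{bmatrix},\qquad B_1=\beta\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad B_2=\beta\begin{bmatrix}\epsilon&1\\0&0\end{bmatrix},\qquad0<\epsilon\le1.
$$
The eigenvalues of $W$ are $1$ and $1-g\ge\frac12$, so $C$ is $g$-damped by Lemma 1.

Since $\det\bar B=\beta^2\epsilon/4$ and $\|\bar B\|\le\beta$, the conditioning is at least $\beta\epsilon/4$. It is continuous in $\epsilon$ and vanishes at $\epsilon=0$. Every $\sigma\le\beta/4$ is therefore attained with some $\epsilon\le4\sigma/\beta$.

Put $R=16\kappa/\beta^2$. There is a unit vector $z_0$ such that
$$
z_0^\top(W^{-1}-I)z_0+\frac{2h}{a_0}\|Bz_0\|^2\le R. \tag{19}
$$
Indeed, normalizing $\mathrm{col}\{e_1,e_1-\epsilon e_2\}$, which $B$ annihilates, makes the left side at most $g\epsilon^2/2$. Normalizing $\mathrm{col}\{e_1,e_1\}$ makes it $h\beta^2\epsilon^2/a_0$. The smaller of these is at most $R$.

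For small $\sigma_0$ we have $R\le ha_0/2$, so $E(\zeta)\succeq(ha_0/2)I$ on $[1-R,1]$. Now $Q(1)\succeq0$, while (19) gives $z_0^\top Q(1-R)z_0\le0$. By continuity of the smallest eigenvalue of $Q$, the matrix $\Phi$ has a real eigenvalue $\zeta\in[1-R,1]$. This proves the first assertion of part (b).

Let $\alpha_*=\mathrm{col}\{u_*,z_*\}$ be a corresponding real unit eigenvector. Multiplying $\zeta W^{-1}\alpha_*=(I-hG)\alpha_*$ by $\alpha_*^\top$ gives
$$
\zeta\,\alpha_*^\top(W^{-1}-I)\alpha_*+ha_0\|u_*\|^2=1-\zeta\le R.
$$
Thus $\|u_*\|^2\le R/(ha_0)$ and $\|\alpha_*^\perp\|^2\le2R/g$. Both bounds are $O(\sigma^2)$, uniformly in $g$ and $h$. For small $\sigma_0$ we conclude that
$$
\|u_*\|^2\le\frac R{ha_0},\qquad\|z_{*,k}\|^2\ge\frac14\quad(k=1,2). \tag{20}
$$

### B. Mean-square instability for two agents

A linear map that preserves a proper cone has an eigenvector in that cone, with a nonnegative eigenvalue [17, Ch. 1]. Apply this to $\mathcal F$ and the positive semidefinite cone. We obtain $\Sigma\succeq0$ with $\mathrm{Tr}\,\Sigma=1$ and $\mathcal F(\Sigma)=\rho_0\Sigma$, where $0\le\rho_0\le\rho(\mathcal F)$.

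Let $\boldsymbol\alpha=\mathrm{col}\{\boldsymbol u,\boldsymbol z\}$ have second moment $\Sigma$ and be independent of the samples. Set $\boldsymbol\psi=\widetilde{\boldsymbol G}_1\boldsymbol\alpha$ and $\mathcal N=\mathbb E\boldsymbol\psi\boldsymbol\psi^\top$. By (8),
$$
\rho_0\Sigma=\Phi\Sigma\Phi^\top+h^2W\mathcal NW. \tag{21}
$$
If $\rho_0>1+h$, the claim holds with any $c\le1$. Otherwise, iterating (21) gives
$$
\Sigma\succeq h^2\sum_{t\ge0}(1+h)^{-t-1}\Phi^tW\mathcal NW(\Phi^t)^\top. \tag{22}
$$

We first bound $\mathbb E\|\boldsymbol u\|^2$ from below. Apply (9) with $u'=e_j$ and $z'=0$, sum over $j$, and use independence between the agents. The $u$-half of $\bar{\boldsymbol\psi}$ then has second moment at least some $c_1\in(0,1]$. We also have $\mathbb E\|\boldsymbol\psi\|^2\le4$.

Lemma 4 gives $\|\Phi^t\|\le2$, and one application of $\Phi$ changes the average of a vector $y$ by at most $2h\|y\|$. Hence
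$$
\big\|\overline{\Phi^tW\boldsymbol\psi}-\bar{\boldsymbol\psi}\big\|\le4ht\|\boldsymbol\psi\|.
$$
For $0\le t\le\sqrt{c_1}/(16h)$, the $u$-half of $\Phi^tW\boldsymbol\psi$ therefore has second moment at least $c_1/4$. For the same $t$ we have $(1+h)^{-t-1}\ge\frac12$. Summing these terms in (22) gives
$$
\mathbb E\|\boldsymbol u\|^2\ge c_2h. \tag{23}
$$

Next we test (21) against the slow mode. Let $J=\mathrm{diag}\{I,-I\}$, $\chi=J\alpha_*$ and $y=W^{-1}\chi$. Since $G^\top=JGJ$ and $J$ commutes with $W$, we have $\Phi^\top y=\zeta y$. Also $\|y\|\le2$. Thus (21) gives
$$
(\rho_0-\zeta^2)\,y^\top\Sigma y=h^2\chi^\top\mathcal N\chi. \tag{24}
$$
The double sum in (9) is at least $\frac12\|u\|^2\|z'\|^2-\|u'\|^2\|z\|^2$. Apply this at each agent, and use (20) and (23):
$$
\chi^\top\mathcal N\chi\ge c_0\Big(\frac{c_2h}8-\frac R{ha_0}\Big)\ge c_3h,
$$
provided that $h^3\ge K\kappa$ with $K$ large enough. Since $0\le y^\top\Sigma y\le4$, equation (24) yields
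$$
\rho_0\ge\zeta^2+\frac{c_3h^3}4\ge1-2R+\frac{c_3h^3}4\ge1+\frac{c_3h^3}8,
$$
after enlarging $K$ if necessary. This proves part (b).

### C. Mean instability for four agents

Replace agent $k$ of the two-agent instance by two agents with matrices $B_k+\beta I$ and $B_k-\beta I$. Both have norm at most $3\beta$. Use the combination matrix
$$
W'=W\otimes\frac12\begin{bmatrix}1-\nu&1+\nu\\1+\nu&1-\nu\end{bmatrix}.
$$
It is symmetric with positive entries, its gap is $g$, and its smallest eigenvalue is $-\nu$. The matrix $\bar B$ is unchanged.

Use orthonormal coordinates given by sums and differences within each pair. In these coordinates,
$$
W'=\begin{bmatrix}W&0\\0&-\nu W\end{bmatrix},\qquad B'=\begin{bmatrix}B&\beta I\\\beta I&B\end{bmatrix}.
$$
Form $E$ and $Q$ from $(W',B')$ as in (18). For $\zeta\ge1$, the first block of $E(\zeta)$ is positive definite and the second is negative definite. Hence $Q$ is continuous on $[1,\infty)$. Since $I\preceq W^{-1}\preceq2I$,
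$$
E(1)^{-1}\preceq\mathrm{diag}\Big\{\frac1{ha_0}I,\ -\frac\nu3I\Big\}.
$$
For $z=\mathrm{col}\{tz_0,y\}$ with $t\in\mathbb R$ and $y\in\mathbb R^4$, it follows that
$$
\begin{aligned}
z^\top Q(1)z&\le t^2z_0^\top(W^{-1}-I)z_0-3\|y\|^2+\frac h{a_0}\|tBz_0+\beta y\|^2-\frac{\nu h^2}3\|t\beta z_0+By\|^2\\
&\le t^2\Big(R-\frac{\nu\beta^2h^2}6\Big)-2\|y\|^2.
\end{aligned}
$$
The second step uses (19), $\beta^2\le a_0$, and $\|t\beta z_0+By\|^2\ge t^2\beta^2/2-\|y\|^2$.

If $h^2\ge K\kappa$ with $K>96/(\nu\beta^4)$, then $Q(1)$ is negative definite on a subspace of dimension five. As $\zeta\to\infty$, the matrix $Q(\zeta)/\zeta$ tends to $W'^{-1}$, which has four negative and four positive eigenvalues on $\mathbb R^8$. The fifth smallest eigenvalue of $Q(\zeta)$ must therefore vanish at some $\zeta>1$. This $\zeta$ is an eigenvalue of $\Phi$, which proves part (a). ∎
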